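# Optimal Algorithms for Small Gradients in Non-Euclidean Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many stochastic gradients are needed to find a point where a convex function has gradient norm at most $\varepsilon$, when the norm is not Euclidean. We determine this complexity up to constant factors in high-dimensional $\ell_s$ and Schatten-$s$ spaces, for every $1<s<\infty$. For an $L$-smooth objective with initial distance $R$ and noise level $\sigma$, it equals
$$\Big(\frac{LR}{\varepsilon}\Big)^{\frac{q}{q+2}}+\Big(\frac{\sigma}{\varepsilon}\ln\frac{LR}{\varepsilon}\Big)^{q},\qquad q=\max\{2,s\}.$$
In particular, the geometry sets the power of the logarithm. The algorithm solves a sequence of stochastic complementary composite problems, and works in any space with a uniformly convex regularizer. The lower bound holds for randomized algorithms and bounded noise. We also obtain tight bounds for weakly smooth objectives, and for approximate stationarity of nonsmooth ones.

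## 1. Introduction

Many learning tasks ask for an approximately stationary point of a population loss. Given a convex function $F$ on a normed space $(\mathbb R^d,\|\cdot\|)$, accessed through stochastic gradients, the task is to
$$\text{find }\hat x\text{ such that }\quad\mathbb E\|\nabla F(\hat x)\|_*\le\varepsilon .\tag{1.1}$$

As an example, take logistic regression with features $\|a\|_*\le1$ and labels $b\in\{0,1\}$. If $\hat b_x(a)$ is the predicted probability, then
$$\|\nabla F(x)\|_*=\sup_{\|w\|\le1}\mathbb E\big[(\hat b_x(a)-b)\langle a,w\rangle\big].\tag{1.2}$$
A small gradient thus says that no test in the unit ball correlates with the residual, a property known as multiaccuracy [14]. The class of tests dictates the norm, which is often not Euclidean.

In Euclidean spaces, (1.1) was solved up to logarithmic factors by Allen-Zhu [1] and Foster et al. [10]. Their methods add quadratic regularizers and minimize functions that are both smooth and strongly convex. In $\ell_s$ with $s\ne2$, the condition number of any such function grows polynomially with the dimension.

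*Complementary composite minimization* avoids this obstacle by drawing smoothness from $F$ and uniform convexity from a separate regularizer. Diakonikolas and Guzmán [8] introduced the model and applied it to (1.1) with exact gradients. D'Aspremont, Guzmán and Lezane [2] solved its stochastic version for function values, and did not consider gradient norms.

A single regularization does not suffice for (1.1). It needs modulus $\varepsilon/R^{q-1}$ and accuracy $\varepsilon^2/L$, for which the bound of [2] is $(LR/\varepsilon)^{q-1}(\sigma/\varepsilon)^q$ queries. Our goal is to find the exact complexity.

### 1.1. Contributions

We allow the gradient to be Hölder continuous, with constant $L$ and exponent $\kappa-1\in(0,1]$. Throughout,
$$p=\frac q{q-1},\qquad \nu=\kappa-1+\frac\kappa q,\qquad \chi=\frac{LR^{\kappa-1}}{\varepsilon}.\tag{1.3}$$

| Result | Setting | Deterministic cost | Stochastic cost |
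|---|---|---|---|
| Upper bound [10] | $\ell_2$, $\kappa=2$ | $\sqrt\chi\,\ln\chi$ | $(\sigma/\varepsilon)^2\ln^3\chi$ |
| Lower bound [10] | $\ell_2$, $\kappa=2$ | $\sqrt\chi$ | $(\sigma/\varepsilon)^2\ln\chi$ |
| Upper bound (Theorem 3.3) | $\ell_s$, $\mathrm{Sch}_s$ | $\chi^{1/\nu}$ | $(\sigma/\varepsilon)^q\ln^q\chi$ |
| Lower bound (Corollary 4.5) | $\ell_s$, $\mathrm{Sch}_s$ | $\chi^{1/\nu}$ | $(\sigma/\varepsilon)^q\ln^q\chi$ |

*Table 1. The complexity of (1.1) is the sum of the two costs. Here $1<s<\infty$, $q=\max\{2,s\}$, and constants depend only on $s$ and $\kappa$.*

**Upper Bounds.** We run an inexact proximal point method with halving step-sizes. Its analysis rests on one inequality (Lemma 2.6): a potential comparable to $\|\nabla F\|_*^p$ increases at each stage by at most the normalized optimality gap of that stage. The regularizer need not be smooth.

We control these gaps with the key idea of [2]. The regularizer is left unlinearized and serves as its own distance-generating function, so its curvature accumulates and absorbs noise with a finite $p$-th moment. After $T$ steps, the noise contributes $(\sigma T^{-1/q})^p$ to the gap. The errors of the stages therefore add in $p$-th power, which produces the factor $\ln^q\chi$.

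**Lower Bounds.** We construct convex functions on $\ell_q$ with Lipschitz constant $O(1)$ that reveal one direction per query, and whose gradient stays bounded away from zero for $M$ queries. The main point is that this is possible with $\chi=\exp(O(M^{1/q}))$. A direct sum of such functions gives the stochastic cost. Another choice of parameters in the same family gives the deterministic cost.

**Nonsmooth Objectives.** The same tools give the tight complexity of finding a point close to one with a small subgradient, for Lipschitz convex functions (Theorem 5.1). There the factor $\ln^q$ is necessary even with an exact oracle.

For $s\in\{1,\infty\}$ our upper bounds depend on the dimension, and we do not claim that they are tight. We do not treat noise with fewer than $p$ moments.

### 1.2. Related Work

Regularization as a route to small gradients was proposed by Nesterov [20]. Recursive regularization is due to Allen-Zhu [1]. It was accelerated in [10], adapted to nonsmooth functions in [6], and freed of logarithms in the noiseless case in [17]. These analyses are Euclidean. They keep all past regularizers and bound the sum of their gradients by the triangle inequality, whereas we keep only the latest one.

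With exact gradients, the problem in $\ell_s$ is studied in [8], through mirror duality in [15], and recently by Yang and Yang [22]. We do not claim the exponent of the deterministic cost as new. We know of no earlier matching bounds for stochastic gradients outside Euclidean spaces, even up to logarithms.

At the technical level, our inner method is the ACSMD algorithm of [2], which builds on [11]. We prove a version of its guarantee for the step-sizes we need. Gradient norms decrease along exact proximal steps in Hilbert space [12], and dual potentials of the gradient appear in [15, 18]. Lemma 2.6 is an inexact, non-Euclidean form of this monotonicity.

Our lower bounds use several established devices: chains of hidden directions [5, 19], local smoothing [13], random signs on disjoint blocks [7], and direct sums as in finite-sum lower bounds [21]. The new ingredient is Lemma 4.1. The adaptive partition in its proof is in the spirit of [4].

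## 2. Preliminaries

For a differentiable function $f$, its Bregman divergence is $D^f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. We write $f^*$ for the convex conjugate and $[m]=\{1,\dots,m\}$.

**Definition 2.1 (Weak smoothness).** For $\kappa\in(1,2]$, a function $F$ is $(L,\kappa)$-weakly smooth if $\|\nabla F(x)-\nabla F(y)\|_*\le L\|x-y\|^{\kappa-1}$ for all $x,y$. This implies $D^F(x,y)\le\frac L\kappa\|x-y\|^\kappa$.

**Definition 2.2 (Regularizer).** Let $q\ge2$ and $\vartheta\ge1$. A $(q,\vartheta)$-regularizer is a differentiable function $\omega$, positively homogeneous of degree $q$, such that for all $x,y$,
$$D^\omega(x,y)\ge\frac1q\|x-y\|^q,\qquad \omega(x)\le\frac{\vartheta^q}{q}\|x\|^q .$$

**Example 2.3.** The following hold in $\ell_s^d$ and in the Schatten space $\mathrm{Sch}_s$ of $d\times d$ matrices (see Appendix A).

- For $1<s\le2$, there is a $(2,(s-1)^{-1/2})$-regularizer.
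- For $2\le s<\infty$, there is an $(s,2)$-regularizer.
- For $s=1$ and $d\ge3$, there is a $(2,e\sqrt{\ln d})$-regularizer.
- For $s=\infty$, there is a $(2,\sqrt d)$-regularizer.

The next identity is the unconstrained form of the proximal lemma of [2]. The coefficient $\alpha+\gamma$, rather than $\gamma$, is what lets curvature accumulate.

**Lemma 2.4.** *Let $H$ be convex and differentiable, and let $x^+$ minimize $\varphi(x)=\alpha[\langle g,x\rangle+H(x)]+\gamma D^H(x,x')$ over $\mathbb R^d$. Then for all $x$,*
$$\varphi(x)=\varphi(x^+)+(\alpha+\gamma)D^H(x,x^+).$$

*Proof.* The function $\varphi-(\alpha+\gamma)H$ is affine, and $\nabla\varphi(x^+)=0$. ∎

### 2.1. The Stochastic Oracle Model

We fix a $(q,\vartheta)$-regularizer $\omega$ and a starting point $x_0$.

**Assumption 1.** The function $F:\mathbb R^d\to\mathbb R$ is convex and $(L,\kappa)$-weakly smooth. Either it has a minimizer $x^\star$ with $\|x_0-x^\star\|\le R$, or $F(x_0)-\inf F\le\varepsilon R$.

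The second alternative covers objectives for which only a bound on the initial gap is known. In that case $R$ is this bound divided by $\varepsilon$.

**Assumption 2.** A query at $x$ returns $G(x,\xi)$, where $\xi$ is a fresh sample and
$$\mathbb E\,G(x,\xi)=\nabla F(x),\qquad \mathbb E\|G(x,\xi)-\nabla F(x)\|_*^p\le\sigma^p .$$

Since $p\le2$, this includes noise with variance at most $\sigma^2$.

### 2.2. Restarting Scheme

In this subsection $F$ is any finite convex function. For a center $z$ and a scale $\eta>0$, consider the complementary composite objective
$$\Psi_{z,\eta}=F+H,\qquad H(x)=\eta\,\omega\Big(\frac{x-z}\eta\Big).\tag{2.1}$$
It has a unique minimizer $y$. Put $v=(y-z)/\eta$ and $w=\nabla\omega(v)$, so that $-w\in\partial F(y)$. Our potential is
$$P(z,\eta)=\omega^*(w).$$

**Lemma 2.5.** *Write $P=P(z,\eta)$. Then:*

1. *$P=(q-1)\omega(v)$, $\ \|v\|\le1+P$, and $\|w\|_*\le\vartheta(1+P)$.*
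2. *$P\le(F(z)-\inf F)/\eta$, and $P\le(\vartheta\|z-x^\star\|/\eta)^q$ for every minimizer $x^\star$ of $F$.*

*Proof.* Homogeneity gives $\langle w,v\rangle=q\,\omega(v)$, so $P=\langle w,v\rangle-\omega(v)=(q-1)\omega(v)$. Next, $\|v\|^q\le qD^\omega(v,0)=pP$. Conjugating the upper bound on $\omega$ gives $(\|w\|_*/\vartheta)^p\le pP$. By Young's inequality and $p\le q$, both $(pP)^{1/q}$ and $(pP)^{1/p}$ are at most $1+P$.

For the second part, $F(z)-F(y)\ge\langle w,y-z\rangle=q\eta\,\omega(v)\ge\eta P$. Finally, $\Psi_{z,\eta}(y)\le\Psi_{z,\eta}(x^\star)$ and $F(y)\ge F(x^\star)$ imply $\omega(v)\le\omega((x^\star-z)/\eta)$, and Definition 2.2 gives the last claim. ∎

We restart by moving the center to an approximate minimizer and reducing the scale. The next lemma bounds the effect on the potential.

**Lemma 2.6.** *For all $z,z'$ and all $\eta,\eta'>0$,*
$$P(z',\eta')\le P(z,\eta)+\frac{\Psi_{z,\eta}(z')-\min\Psi_{z,\eta}}{\eta'} .$$

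*Proof.* Let $(y,v,w)$ and $(y',v',w')$ be associated with $(z,\eta)$ and $(z',\eta')$. The subgradient inequality, applied at $y'$ and then at $y$, gives
$$F(z')\ge F(y')-\langle w',z'-y'\rangle\ge F(y)-\langle w,y'-y\rangle-\langle w',z'-y'\rangle .$$
For $H$ as in (2.1), we have $\nabla H(y)=w$, so $H(z')\ge H(y)+\langle w,z'-y\rangle$. Adding the two inequalities,
$$\Psi_{z,\eta}(z')-\Psi_{z,\eta}(y)\ge\langle w-w',z'-y'\rangle=\eta'\langle w'-w,v'\rangle .$$
Moreover, $\omega^*(w')=\langle w',v'\rangle-\omega(v')$ and $\omega^*(w)\ge\langle w,v'\rangle-\omega(v')$. Hence $\omega^*(w')-\omega^*(w)\le\langle w'-w,v'\rangle$. ∎

## 3. Algorithms

### 3.1. Accelerated Inner Method

We minimize (2.1) by the accelerated composite stochastic mirror descent of [2].

> **Algorithm 1: ACSMD$(z,\eta,T)$**
>
> Let $H$ be as in (2.1), and set $x_1=x_1^{ag}=z$. For $t=1,\dots,T$, compute
>
> 1. $x_t^{md}=\frac{A_{t-1}}{A_t}x_t^{ag}+\frac{\alpha_t}{A_t}x_t$;
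> 2. $x_{t+1}=\arg\min_x\big\{\alpha_t[\langle G(x_t^{md},\xi_t),x\rangle+H(x)]+\gamma_tD^H(x,x_t)\big\}$;
> 3. $x_{t+1}^{ag}=\frac{A_{t-1}}{A_t}x_t^{ag}+\frac{\alpha_t}{A_t}x_{t+1}$.
>
> Output $x_{T+1}^{ag}$.

Step 2 amounts to inverting $\nabla\omega$, which can be done in closed form for the regularizers of Example 2.3.

**Step-size Schedule.** With $a=L\eta^{\kappa-1}T^{-\nu}$, we set
$$\alpha_t=2t-1,\qquad A_t=t^2,\qquad\gamma_t=2qaT^2+1+(t-1)^2 .$$
Then $\gamma_{t+1}=\gamma_t+\alpha_t$ and $\gamma_t\ge2qaT^2+t^2/2$.

**Theorem 3.1.** *Let $F$ be convex and $(L,\kappa)$-weakly smooth, and let Assumption 2 hold. The output of Algorithm 1 satisfies*
$$\mathbb E\,\Psi_{z,\eta}(x_{T+1}^{ag})-\min\Psi_{z,\eta}\le4\eta\,\big(1+P(z,\eta)\big)\Big(\frac{L\eta^{\kappa-1}}{T^\nu}+\frac1{T^2}+\frac{\sigma^p}{T^{p-1}}\Big).$$

*Proof.* Write $\Psi=\Psi_{z,\eta}$, and let $y$ be its minimizer. Put $\Delta_t=G(x_t^{md},\xi_t)-\nabla F(x_t^{md})$ and $r_t=\|x_{t+1}-x_t\|/\eta$. The function
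$$l_t(x)=F(x_t^{md})+\langle\nabla F(x_t^{md}),x-x_t^{md}\rangle+H(x)$$
is a convex minorant of $\Psi$. Therefore
$$A_t\Psi(x_{t+1}^{ag})\le A_{t-1}\Psi(x_t^{ag})+\alpha_tl_t(x_{t+1})+A_tD^F(x_{t+1}^{ag},x_t^{md}).$$
Lemma 2.4 gives
$$\alpha_tl_t(x_{t+1})=\alpha_tl_t(y)+\alpha_t\langle\Delta_t,y-x_{t+1}\rangle+\gamma_tD^H(y,x_t)-\gamma_{t+1}D^H(y,x_{t+1})-\gamma_tD^H(x_{t+1},x_t).$$
Define $\mathcal E_t=A_{t-1}[\Psi(x_t^{ag})-\Psi(y)]+\gamma_tD^H(y,x_t)$. Since $D^H(x_{t+1},x_t)\ge\eta r_t^q/q$, we obtain
$$\mathcal E_{t+1}-\mathcal E_t\le\alpha_t\langle\Delta_t,y-x_t\rangle+A_tD^F(x_{t+1}^{ag},x_t^{md})+\eta\Big(\alpha_t\|\Delta_t\|_*r_t-\frac{\gamma_t}qr_t^q\Big).\tag{3.1}$$

We first bound the smoothness term. We have $x_{t+1}^{ag}-x_t^{md}=\frac{\alpha_t}{A_t}(x_{t+1}-x_t)$, $\ 2^\kappa\le2\kappa$, and $(Tr_t^q)^{\kappa/q}\le1+Tr_t^q$. Hence
$$A_tD^F(x_{t+1}^{ag},x_t^{md})\le2L\eta^\kappa T^{2-\kappa}r_t^\kappa\le\eta\,\big(2aT+2aT^2r_t^q\big).\tag{3.2}$$
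For the noise term, Young's inequality and $2^{2p-1}\le4p$ give
$$\alpha_t\|\Delta_t\|_*r_t-\frac{t^2}{2q}r_t^q\le\frac{(2t\|\Delta_t\|_*)^p}{p\,(t^2/2)^{p-1}}\le4T^{2-p}\|\Delta_t\|_*^p.\tag{3.3}$$
As $\gamma_t\ge2qaT^2+t^2/2$, these bounds yield
$$\mathcal E_{t+1}-\mathcal E_t\le\alpha_t\langle\Delta_t,y-x_t\rangle+\eta\,\big(2aT+4T^{2-p}\|\Delta_t\|_*^p\big).$$

By induction $\mathbb E\,\mathcal E_t<\infty$, so $x_t$ has a finite $q$-th moment. The inner product is thus integrable, and it has mean zero. Also $\mathcal E_1=(2qaT^2+1)\eta\,\omega(v)$. Summing over $t$ and dividing by $A_T=T^2$,
$$\mathbb E\,\Psi(x_{T+1}^{ag})-\Psi(y)\le\eta\big[(2qa+T^{-2})\omega(v)+2a+4\sigma^pT^{1-p}\big].$$
The claim follows from $q\,\omega(v)=pP(z,\eta)\le2P(z,\eta)$. ∎

**Remark 3.2.** The growth of $\gamma_t$ is essential in (3.3). With constant $\gamma_t$, the same calculation yields $\sigma T^{-1/q}$ in place of its $p$-th power. That would cost an extra logarithm in the next theorem.

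### 3.2. Restarted Method

Assume $\chi\ge1$, and define
$$\eta_k=\frac{11\vartheta R}{2^k},\qquad L_k=\frac{11\vartheta L}{\varepsilon}\,\eta_k^{\kappa-1},\qquad\bar\sigma=\frac{11\vartheta\sigma}\varepsilon,\qquad K=\Big\lceil\frac{\log_2L_0}{\kappa-1}\Big\rceil .$$
Then $L_0=(11\vartheta)^\kappa\chi$ and $L_K\le1$. With $c_\kappa=24/(1-2^{-(\kappa-1)/2})$, the stage lengths are
$$T_k=\Big\lceil\max\Big\{\big(c_\kappa\sqrt{L_0L_k}\big)^{1/\nu},\ \sqrt{24K},\ \big(24K\bar\sigma^p\big)^{q-1}\Big\}\Big\rceil .\tag{3.4}$$

> **Algorithm 2: Restarted ACSMD for small gradients**
>
> Multiply $F$, its oracle and $L$ by $11\vartheta/\varepsilon$, and set $z_0=x_0$.
>
> For $k=0,\dots,K-1$, let $z_{k+1}=\mathrm{ACSMD}(z_k,\eta_k,T_k)$.
>
> Output $z_K$.

**Theorem 3.3.** *Under Assumptions 1 and 2, Algorithm 2 satisfies $\mathbb E\|\nabla F(z_K)\|_*\le\varepsilon$. Its number of queries is*
$$O_{q,\kappa}\Big((\vartheta^\kappa\chi)^{1/\nu}+\Big(\frac{\vartheta\sigma}\varepsilon\ln(2\vartheta\chi)\Big)^q\Big).$$

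*Proof.* We work with $\bar F=11\vartheta F/\varepsilon$, and write $P_k=P(z_k,\eta_k)$ for its potentials. Lemma 2.5 gives $P_0\le1$ under either alternative of Assumption 1. Since $\eta_{k+1}=\eta_k/2$, Lemma 2.6 and Theorem 3.1 give
$$\mathbb E[1+P_{k+1}\mid z_k]\le(1+P_k)\Big(1+\frac{8L_k}{T_k^\nu}+\frac8{T_k^2}+\frac{8\bar\sigma^p}{T_k^{p-1}}\Big).$$
By (3.4) and $(p-1)(q-1)=1$, each of the three fractions sums over $k<K$ to at most $1/3$. Hence
$$\mathbb E[1+P_K]\le2e .\tag{3.5}$$

Let $(y,v,w)$ be associated with $(z_K,\eta_K)$. Weak smoothness and Lemma 2.5 give
$$\|\nabla\bar F(z_K)\|_*\le\|w\|_*+L_K\|v\|^{\kappa-1}\le2\vartheta(1+P_K).$$
The expectation is at most $4e\vartheta\le11\vartheta$, which proves the accuracy claim.

For the query count, the first term in (3.4) decreases geometrically in $k$. Thus
$$\sum_{k<K}T_k=O_{q,\kappa}\big(L_0^{1/\nu}+K^{3/2}+K^q\bar\sigma^q\big),$$
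and the first term dominates the second because $K=O_\kappa(\ln L_0)$. ∎

In example (1.2) we may take $x_0=0$, $L=1/4$, $\sigma=2$ and $R=1/\varepsilon$. One pass over $O_q\big((\vartheta\ln(\vartheta/\varepsilon)/\varepsilon)^q\big)$ samples then suffices for $\varepsilon\le1/2$, with no assumption on the norm of a best predictor.

## 4. Lower Complexity Bounds

In this section $x_0=0$. Algorithms may be randomized, and they may query and output arbitrary points. We work in $\ell_q$ with $q\ge2$, and pass to other spaces at the end.

### 4.1. Noiseless Lower Complexity Bound

Our hard instances have two parameters: an integer $M\ge2$ and a number $\Gamma\in[5,5M^{1/q}]$. Put
$$J=\frac{5M^{1/q}}\Gamma\ge1,\qquad\mu=e^{-(q+10)J},\qquad\delta=\frac{e^{-(q+12)J}}{\Gamma M}.\tag{4.1}$$
Let $\mathbb B$ be the unit ball of $\ell_p^M$. Write $u^{[m]}=(u_1,\dots,u_m,0,\dots,0)$, let $\mathbf e_1,\dots,\mathbf e_M$ be the standard basis, and set $\mathbf e_{M+1}=0$.

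We design the instance through its conjugate. An algorithm that knows $m$ coordinates can steer those entries of the gradient to some small vector $u^{[m]}$. We want the next entry to equal $-\Gamma$ whenever it does so. This calls for a convex function that decreases when any $u\in\mathbb B$ is replaced by $u^{[m]}-\Gamma\mathbf e_{m+1}$, for any $m<M$. The next lemma achieves this with a margin of $e^{-O(J)}$.

**Lemma 4.1.** *There are convex functions $0\le\Phi_0\le\dots\le\Phi_M$ on $\mathbb R^M$, with $\Phi_m$ depending only on the first $m$ coordinates, such that:*

- *(a) $\Phi_M(u^{[m]}-\Gamma\mathbf e_{m+1})\le\Phi_m(u)$ for all $u\in\mathbb R^M$ and $0\le m\le M$;*
- *(b) $\Phi_{M-1}(u)+\mu\le\Phi_M(u)\le1/2$ for all $u\in\mathbb B$.*

*Proof.* Let $c_j(u)=\frac5\Gamma\sum_{i\le j}u_i$. For a set $S\subseteq[M]$ containing $M$, and for $0\le j\le M$, define
$$W_j^S(u)=\exp\big(c_j(u)-|S\cap[j]|\big),\qquad\phi_j^S=W_j^S+e^5\sum_{t\in S\cap[j]}W_t^S .$$
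With $\beta=J/M$, set
$$\Phi_m=e^{-2J-6}\sum_{S\ni M}\beta^{|S|-1}\max_{0\le j\le m}\phi_j^S .$$
These functions are convex, nonnegative and nondecreasing in $m$, and they depend on the stated coordinates.

*Property (a).* The case $m=M$ is trivial. For $m<M$, let $u'=u^{[m]}-\Gamma\mathbf e_{m+1}$. If $j\le m$, then $\phi_j^S(u')=\phi_j^S(u)$. For $t>m$ we have $c_t(u')=c_m(u)-5$. So if $j>m$,
$$\phi_j^S(u')-\phi_m^S(u)\le W_m^S(u)\Big(e^{-5}-1+\sum_{i\ge1}e^{-i}\Big)<0 .$$
Thus $\max_{j\le M}\phi_j^S(u')\le\max_{j\le m}\phi_j^S(u)$ for every $S$.

*Upper bound in (b).* Fix $u\in\mathbb B$, and call $\frac5\Gamma\sum_{i\in I}|u_i|$ the *mass* of a set $I\subseteq[M]$. Each coordinate has mass at most $1$, and the total mass is at most $J$ by Hölder's inequality. Hence
$$\phi_j^S(u)\le e^J\Big(1+\frac{e^5}{e-1}\Big)\le e^{J+5}.$$
The weights $\beta^{|S|-1}$ sum to $(1+\beta)^{M-1}\le e^J$, so $\Phi_M(u)\le e^{-1}$.

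*Lower bound in (b).* Scan $1,\dots,M-1$ from the left, closing an interval as soon as its mass reaches $1$. This yields intervals $I_1,\dots,I_k$, with $0\le k\le J$. Let $I_{k+1}$ consist of the remaining indices, including $M$. Every interval has mass at most $2$.

Call $S$ *good* if it consists of $M$ and exactly one point from each of $I_1,\dots,I_k$. Let $S$ be good, let $0\le j<M$, and let $t$ be the first element of $S$ after $j$. The indices $j+1,\dots,t$ meet at most two intervals, so $c_t(u)\ge c_j(u)-4$. It follows that $e^5W_t^S(u)\ge W_j^S(u)$, and therefore
$$\phi_M^S(u)-\phi_j^S(u)\ge W_M^S(u)\ge e^{-2J-1}.\tag{4.2}$$

The good sets have total weight $\prod_{i\le k}\beta|I_i|$. For $i\le k$, Hölder's inequality gives
$$1\le\frac5\Gamma|I_i|^{1/q}\|u_{I_i}\|_p=J^{1/p}(\beta|I_i|)^{1/q}\|u_{I_i}\|_p .$$
Raising this to the power $p$ shows that $(\beta|I_i|)^{1-p}\le J\|u_{I_i}\|_p^p$. Since $\ln x\ge-(q-1)x^{1-p}$ for all $x>0$,
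$$\prod_{i\le k}\beta|I_i|\ge\exp\Big(-(q-1)J\sum_{i\le k}\|u_{I_i}\|_p^p\Big)\ge e^{-(q-1)J}.$$
The other sets contribute nonnegatively to $\Phi_M-\Phi_{M-1}$. Together with (4.2), this gives $\Phi_M(u)-\Phi_{M-1}(u)\ge e^{-(q+3)J-7}\ge\mu$. ∎

Let $\tau=\mu/(2M)$. For $y\in\mathbb R^M$ and $0\le m\le M$, define
$$f_m(y)=\max_{u\in\mathbb B}\big\{\langle u^{[m]}-\Gamma\mathbf e_{m+1},y\rangle-\Phi_m(u)\big\}-m\tau,\qquad f^{[m]}=\max_{0\le k\le m}f_k,\qquad f=f^{[M]}.$$
Each $f^{[m]}$ is convex, $2\Gamma$-Lipschitz in $\ell_q$, and nonpositive at the origin. For $m<M$, it depends only on $y_1,\dots,y_{m+1}$.

**Lemma 4.2.** *The function $f$ has the following properties.*

1. *$f(y)\ge\|y\|_q-1$. In particular $\min f\ge-1$, and the minimizers have norm at most $1$.*
2. *If $|y_j|\le\delta$ for all $j>m$, then $f(y)=f^{[m]}(y)$.*
3. *If $|y_M|\le\delta$, then every $g\in\partial f(y)$ satisfies $\|g\|_p>1$.*

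*Proof.* For the first claim, $f(y)\ge f_M(y)\ge\|y\|_q-\frac12-\frac\mu2$.

For the second, let $k>m$. Since $\Phi_k\ge\Phi_m$,
$$f_k(y)-f_m(y)\le(M^{1/q}+2\Gamma)\delta-\tau\le3J\Gamma\delta-\tau\le0,$$
where the last step uses $6J\le e^{2J}$.

For the third, Lemma 4.1(a) shows that every affine piece of $f$ lies below $\Phi_M^*$. Thus $f\le\Phi_M^*$, and so $f^*\ge\Phi_M$. Suppose that $g\in\partial f(y)\cap\mathbb B$. Taking $u=g$ in the definition of $f_{M-1}$ gives
$$\Phi_M(g)\le f^*(g)=\langle g,y\rangle-f(y)\le\langle g,y\rangle-f_{M-1}(y)\le\Phi_{M-1}(g)+(\Gamma+1)\delta+\frac\mu2 .$$
Since $(\Gamma+1)\delta<\mu/2$, this contradicts Lemma 4.1(b). ∎

Hiding the coordinates and smoothing yields the following theorem, proved in Appendix B.

**Theorem 4.3.** *For $M,\Gamma,\delta$ as in (4.1) and some $d=O(M^3/\delta^2)$, there is a random convex function $h$ on $\ell_q^d$ such that:*

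1. *$h$ is $4\Gamma$-Lipschitz, has a minimizer of norm at most $1$, and satisfies $h(0)-\min h\le1$;*
2. *$\|\nabla h(x)-\nabla h(x')\|_p\le16q\Gamma\min\{1,\|x-x'\|_q/\delta\}$ for all $x,x'$;*
3. *any algorithm making fewer than $M$ queries to $(h,\nabla h)$ outputs a point with $\|\nabla h(\hat x)\|_p>1/4$, with probability at least $7/8$.*

### 4.2. Stochastic Lower Complexity Bound

We now take many independent copies of $h$, and let each query inspect one copy at random.

**Theorem 4.4.** *Let $q\ge2$ and $\kappa\in(1,2]$. There are $c,\chi_0>0$, depending only on $q$ and $\kappa$, such that the following holds for $\chi\ge\chi_0$ and some $D$ polynomial in $\chi$ and $1+\sigma/\varepsilon$. For every algorithm on $\ell_q^D$ making*
$$N\le c\Big(\chi^{1/\nu}+\Big(\frac\sigma\varepsilon\ln\chi\Big)^q\Big)$$
*queries, there is an instance on which $\|\nabla F(\hat x)\|_p>2\varepsilon$ with probability at least $1/2$. The instance satisfies both alternatives of Assumption 1. Its oracle is unbiased, and $\|G(x,\xi)-\nabla F(x)\|_p\le\sigma$ always.*

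*Proof.* Draw independent copies $h_1,\dots,h_n$ from Theorem 4.3. For $x=(x^{(1)},\dots,x^{(n)})\in\ell_q^{nd}$, let
$$F_0(x)=\frac1n\sum_{i=1}^nh_i\big(n^{1/q}x^{(i)}\big).$$
The oracle draws a uniform index $i$, and returns the value and gradient of $x\mapsto h_i(n^{1/q}x^{(i)})$. It is unbiased. Its noise has norm at most $8\Gamma n^{1/q}$, and vanishes if $n=1$.

*Regularity.* The function $F_0$ has a minimizer of norm at most $1$, and $F_0(0)-\min F_0\le1$. Moreover,
$$\|\nabla F_0(x)\|_p=\Big(\frac1n\sum_i\big\|\nabla h_i(n^{1/q}x^{(i)})\big\|_p^p\Big)^{1/p},\tag{4.3}$$
and the same formula holds for differences of gradients. Each $h_i$ is $(16q\Gamma\delta^{1-\kappa},\kappa)$-weakly smooth. Since $(\kappa-1)p\le q$, the power mean inequality shows that $F_0$ is too.

*Hardness.* Suppose that $N\le nM/8$. By Markov's inequality, a given index $i$ is drawn at least $M$ times with probability at most $1/8$. Conditionally on all the indices and on the other copies, the algorithm is a randomized algorithm with exact queries to $h_i$. By Theorem 4.3, the $i$-th gradient in (4.3) therefore has norm at most $1/4$ at the output with probability at most $1/4$.

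A second application of Markov's inequality shows that, with probability at least $1/2$, more than half of these norms exceed $1/4$. In that case $\|\nabla F_0(\hat x)\|_p>1/8$. By averaging, we may fix the copies so that this still has probability at least $1/2$.

*Scaling.* Put $F(x)=\varepsilon R\,F_0(16x/R)$, which multiplies gradients by $16\varepsilon$. This instance has all the required properties provided that
$$2^{12}q\Gamma\delta^{1-\kappa}\le\chi,\qquad\text{and}\qquad n=1\ \text{ or }\ 128\,\varepsilon\Gamma n^{1/q}\le\sigma.\tag{4.4}$$
We make two choices of parameters, both valid once $\chi_0$ is large enough.

- Take $n=1$ and $\Gamma=5M^{1/q}$, so that $J=1$. Then $\Gamma\delta^{1-\kappa}\le25e^{q+12}M^\nu$. Hence (4.4) holds with $M=\Omega_{q,\kappa}(\chi^{1/\nu})$.
- Take $\Gamma=5$, so that $J=M^{1/q}$ and $1/\delta\le5e^{(2q+12)J}$. Then (4.4) holds with
$$M=\Big\lfloor\Big(\frac{\ln\chi}{4q+24}\Big)^q\Big\rfloor,\qquad n=\max\Big\{1,\Big\lfloor\Big(\frac{\sigma}{640\,\varepsilon}\Big)^q\Big\rfloor\Big\}.$$
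Here $nM=\Omega_q\big((\sigma\ln\chi/\varepsilon)^q\big)$.

The larger of the two resulting bounds is at least half their sum. ∎

**Corollary 4.5.** *Let $1<s<\infty$, $q=\max\{2,s\}$ and $\kappa\in(1,2]$. For $\chi\ge\chi_0(s,\kappa)$ and all sufficiently large dimensions, the complexity of (1.1) in $\ell_s$ and in $\mathrm{Sch}_s$ is*
$$\Theta_{s,\kappa}\Big(\chi^{1/\nu}+\Big(\frac\sigma\varepsilon\ln\chi\Big)^q\Big).$$
*This holds under either alternative of Assumption 1, and whether $\sigma$ bounds the noise in $p$-th moment, in second moment, or almost surely.*

*Proof.* The upper bound is Theorem 3.3 with Example 2.3.

For the lower bound, the space $X$ in question admits a linear map $Q:X\to\ell_q^D$ such that
$$\tfrac12\|g\|_p\le\|Q^\top g\|_*\le\|g\|_p\quad\text{for all }g.$$
If $s\ge2$, take a coordinate projection, or the first $D$ diagonal entries of a matrix. If $s<2$, apply Dvoretzky's theorem [9] to $X^*$: every normed space of sufficiently large dimension contains a subspace that is $2$-isomorphic to $\ell_2^D$.

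By duality, $\|Q\|\le1$, and every point of $\ell_q^D$ has a preimage of at most twice its norm. Consider the instances $F$ of Theorem 4.4 with parameters $2\varepsilon$ and $R/2$. Then $F\circ Q$, with oracle $Q^\top G(Qx,\xi)$, satisfies Assumptions 1 and 2 on $X$. A query to this oracle is simulated by one query for $F$, and $\|\nabla(F\circ Q)(x)\|_*\ge\frac12\|\nabla F(Qx)\|_p$. So an algorithm with too few queries has gradient norm above $2\varepsilon$ with probability at least $1/2$, and it fails (1.1). ∎

## 5. Nonsmooth Objectives

Call $x$ *$(\rho,\varepsilon)$-stationary* if some point within distance $\rho$ of $x$ has a subgradient of dual norm at most $\varepsilon$. Euclidean notions of this kind were studied for convex functions in [6, 16].

**Theorem 5.1.** *Let $1<s<\infty$ and $q=\max\{2,s\}$. Consider convex $\Lambda$-Lipschitz functions on $\ell_s$ or $\mathrm{Sch}_s$, with a minimizer of norm at most $R$ and an exact first-order oracle. Suppose that $\Lambda\ge320\,\varepsilon$ and $R/\rho\ge(\Lambda/\varepsilon)^{C}$, where $C$ is a large enough constant depending on $q$. In all sufficiently large dimensions, the complexity of finding a $(\rho,\varepsilon)$-stationary point is*
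$$\Theta_s\Big(\Big(\frac\Lambda\varepsilon\ln\frac R\rho\Big)^q\Big).$$
*The upper bound is deterministic. The lower bound holds for randomized algorithms with success probability $1/2$.*

*Proof.* For the upper bound, run Algorithm 1 with subgradients and $a=0$. In (3.1) we now have $\Delta_t=0$ and $A_tD^F(x_{t+1}^{ag},x_t^{md})\le2\Lambda\eta\alpha_tr_t$. Bounding this term by (3.3) proves Theorem 3.1, deterministically, with $L=0$ and $\sigma=2\Lambda$.

Run Algorithm 2 with these values and $K=\lceil\log_2(66\vartheta R/\rho)\rceil$. Section 2.2 did not use differentiability of $F$, so (3.5) still holds. By Lemma 2.5, $z_K$ is within distance $2e\eta_K\le\rho$ of a point where $F$ has a subgradient of norm at most $2e\varepsilon/11\le\varepsilon$. The number of queries is $O_s((K\Lambda/\varepsilon)^q)$.

For the lower bound, let $\Gamma=\Lambda/(64\varepsilon)\ge5$ and $F(x)=\varepsilon R\,h(16x/R)$, with $h$ from Theorem 4.3. This function is $\Lambda$-Lipschitz. After fewer than $M$ queries, the gradient at the output has norm above $4\varepsilon$ with probability at least $7/8$. The gradient changes by at most $\varepsilon$ over distance $\rho$ provided that
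$$R/\rho\ge2^{12}q\Gamma/\delta .\tag{5.1}$$
Since $M=(J\Gamma/5)^q$, we have $\Gamma/\delta\le\Gamma^{q+2}e^{(2q+12)J}$. For $C$ large enough, both (5.1) and $J\ge1$ therefore hold with
$$M=\Big\lfloor\Big(\frac{\Gamma\ln(R/\rho)}{5(4q+24)}\Big)^q\Big\rfloor .$$
All gradients within distance $\rho$ of the output then have norm above $3\varepsilon$. Composing with the map $Q$ of Corollary 4.5 loses at most a factor of $2$, which gives the claim in the remaining spaces. ∎

## Appendix A. Examples of Regularizers

We use three facts, valid in both $\ell_s$ and $\mathrm{Sch}_s$ [3].

- For $1<s\le2$, the function $\frac12\|\cdot\|_s^2$ is $(s-1)$-strongly convex.
- For $2\le s<\infty$, the same function is $(s-1)$-smooth.
- For $2\le s<\infty$, Clarkson's inequality holds: $\|\frac{x+y}2\|_s^s+\|\frac{x-y}2\|_s^s\le\frac12(\|x\|_s^s+\|y\|_s^s)$.

For $1<s\le2$, take $\omega=\|\cdot\|_s^2/(2(s-1))$.

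For $2\le s<\infty$, let $\varphi=\|\cdot\|_s^s$. Combining Clarkson's inequality with $\varphi(\frac{x+y}2)\ge\varphi(y)+\frac12\langle\nabla\varphi(y),x-y\rangle$ gives $D^\varphi(x,y)\ge2^{1-s}\|x-y\|_s^s$. So we may take $\omega=2^s\varphi/s$.

For $s=1$, let $r=1+1/\ln d$. Then $\|x\|_r\le\|x\|_1\le e\|x\|_r$, so we may take $\omega=\frac{e^2\ln d}2\|\cdot\|_r^2$. For $s=\infty$, take $\omega=\frac12\|\cdot\|_2^2$.

## Appendix B. Proof of Theorem 4.3

**Hiding the coordinates.** Split $\mathbb R^d$ into $M$ blocks of size $B=\lceil8(38M/\delta)^2\rceil$. Let $a_j$ be supported on block $j$, with independent uniform entries in $\{\pm B^{-1/p}\}$, and put $Ux=(\langle a_j,x\rangle)_{j\le M}$. Then $\|U^\top g\|_p=\|g\|_p$ and $\|Ux\|_q\le\|x\|_q$, and every $y\in\ell_q^M$ has a preimage of the same norm. For fixed $x$, Hölder's inequality gives
$$\mathbb E\langle a_j,x\rangle^2\le B^{-2/p}B^{1-2/q}\|x\|_q^2=\|x\|_q^2/B.\tag{B.1}$$

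Define
$$\tilde f^{[m]}(x)=\max\big\{f^{[m]}(Ux),\ 4\Gamma(\|x\|_q-9)\big\},\qquad\tilde f=\tilde f^{[M]}.$$
These functions are convex and $4\Gamma$-Lipschitz. Since $f^{[m]}(Ux)\le2\Gamma\|x\|_q$, they all equal the second term when $\|x\|_q>18$. By Lemma 4.2, $\tilde f$ has a minimizer of norm at most $1$, and $-1\le\min\tilde f\le\tilde f(0)\le0$.

We claim that
$$|\langle a_M,x\rangle|\le\delta\ \text{ and }\ \tilde g\in\partial\tilde f(x)\quad\Longrightarrow\quad\|\tilde g\|_p>\tfrac14 .\tag{B.2}$$
Write $\tilde g=(1-\lambda)U^\top g+4\Gamma\lambda\zeta$, where $\lambda\in[0,1]$, $g\in\partial f(Ux)$, and $\zeta$ is a subgradient of the norm at $x$. Here $\lambda>0$ only if the second term is active. By Lemma 4.2, $\|g\|_p>1$, which settles the case $\lambda=0$.

If $\lambda>0$, then $4\Gamma(\|x\|_q-9)\ge-1$, so $\|x\|_q\ge8$. Also $\langle g,Ux\rangle\ge f(Ux)-f(0)\ge-1$. Pairing $\tilde g$ with $x/\|x\|_q$ gives $\|\tilde g\|_p\ge4\Gamma\lambda-\frac18$. This proves (B.2) when $4\Gamma\lambda>\frac38$. Otherwise, the triangle inequality gives $\|\tilde g\|_p\ge1-\lambda-4\Gamma\lambda>\frac14$.

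**Smoothing.** Let
$$h^{[m]}(x)=\min_z\Big\{\tilde f^{[m]}(z)+\frac{8\Gamma}\delta\|x-z\|_q^2\Big\},\qquad h=h^{[M]}.$$
Each $h^{[m]}$ is convex. By Appendix A, it inherits a $16(q-1)\Gamma/\delta$-Lipschitz gradient from the squared norm. If $z$ attains the minimum, the optimality condition gives
$$\nabla h^{[m]}(x)\in\partial\tilde f^{[m]}(z),\qquad \frac{16\Gamma}\delta\|x-z\|_q=\|\nabla h^{[m]}(x)\|_p\le4\Gamma .\tag{B.3}$$
Also $h\le\tilde f$, and the two functions have the same minimizers and minimum. Claims 1 and 2 of the theorem follow.

By (B.3), $\|x-z\|_q\le\delta/4$. So if $\tilde f$ and $\tilde f^{[m]}$ agree on the ball of radius $\delta/2$ around $x$, then $h$ and $h^{[m]}$ agree in a neighborhood of $x$.

**Simulation.** Fix the internal randomness of the algorithm, and pad it to make exactly $M-1$ queries. Consider the simulated run in which query $t$ is answered using $h^{[t-1]}$. Let $x_1,\dots,x_{M-1}$ be its queries and $x_M$ its output. Since $h^{[t-1]}$ depends only on $a_1,\dots,a_t$, the point $x_t$ is independent of $a_t,\dots,a_M$.

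By (B.1), Chebyshev's inequality and a union bound, the following event has probability at least $7/8$: for all $1\le t\le j\le M$,
$$\|x_t\|_q>19\quad\text{or}\quad|\langle a_j,x_t\rangle|\le\delta/2 .$$
On this event, $\tilde f=\tilde f^{[t-1]}$ on the ball of radius $\delta/2$ around $x_t$. Indeed, if $\|x_t\|_q>19$, both functions equal the norm term there. Otherwise, part 2 of Lemma 4.2 applies. By induction on $t$, the simulated run coincides with the run on $h$.

It remains to examine the output. If $\|x_M\|_q>19$, then (B.3) gives $\|\nabla h(x_M)\|_p=4\Gamma$. Otherwise, the point $z$ in (B.3) satisfies $|\langle a_M,z\rangle|\le\delta$, and (B.2) gives $\|\nabla h(x_M)\|_p>1/4$. This proves claim 3. ∎
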